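\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One-Pass Safeguards: Optimal Sequential Vertex Selection\\ in Sum-of-Max DC Programs}
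\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safeguarding directional stationarity in a sum-of-max difference-of-convex
program requires one active gradient from each block, chosen so that their sum
is far from a given vector in $\R^n$. Greedy searches fix these choices one
block at a time. We ask what fraction of the largest distance any such one-pass
rule can guarantee in mean square. Deterministic rules guarantee no positive
fraction, and greedy selection after a Gaussian sketch guarantees at most
$O(n^{-1/8})$, whatever the sketch size. For blocks with a bounded number of
pieces, we prove that the optimal fraction is $\Theta(1/\sqrt{\log n})$. It is
attained by a Gaussian greedy walk whose metric is recomputed by convex
programming. In particular, the online version of the little Grothendieck
problem has competitive ratio $\Theta(\log n)$ on matrices of rank $n$. For
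blocks of unrestricted size, the optimal fraction is $\Theta(n^{-1/4})$. Both
rules give a DCA with one convex subproblem per iteration, an explicit residual
bound, and almost-sure directional stationarity of accumulation points.
\end{abstract}

\noindent\textbf{Keywords:} sum-of-max DC programming, directional stationarity,
greedy selection, online algorithms, little Grothendieck problem

\medskip
\noindent\textbf{MSC2020 subject classifications.} 90C26, 68W27, 68W20, 90C22, 52A40

\section{Introduction}

\subsection{Motivation and contributions}

Consider the difference-of-convex (DC) objective
\begin{equation}\label{eq:model}
 F(x)=g(x)-\sum_{\ell=1}^p h_\ell(x),\qquad
 h_\ell(x)=\max_{i\in\mathcal I_\ell}\psi_{\ell i}(x),\qquad x\in\R^n,
\end{equation}
with smooth convex functions $g,\psi_{\ell i}$ and finite index sets. An
\emph{aggregate vertex} at $x$ is a sum of active gradients, one from each
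block. The point $x$ is directionally stationary exactly when all aggregate
vertices equal $\nabla g(x)$. Otherwise, the farther a vertex is from
$\nabla g(x)$, the larger the decrease that it guarantees in a step of the DC
algorithm (DCA). There may be exponentially many vertices to choose from.

Directional stationarity in the limit can be obtained by solving subproblems for
nearly active pieces \cite{pang,lethi}, by perturbing the iterate \cite{feng},
or by adding a random exploration step \cite{greenstein}. Niu's RA-DCA
\cite{niu} instead searches for a distant vertex in a random sketch. Its block
theory covers any search that approximates the sketched residual within a fixed
factor \cite[Corollary~B.1]{niu}. Its block experiments use greedy searches, for
which no factor is established. This leads to the question studied here:
\emph{how large a factor can a search guarantee if it commits to a piece in each
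block before reading the next block?}

Without that restriction, the case of two-piece blocks is the little
Grothendieck problem of maximizing $\norm{\sum_t s_tb_t}$ over signs $s_t$.
Semidefinite programming and Gaussian rounding give the factor $\sqrt{2/\pi}$
\cite{rietz,nesterov}, and any larger constant is NP-hard to achieve \cite{brs}.
The relaxation, however, needs all the vectors before it yields the first sign.
Irrevocable signs have been studied extensively for the opposite goal of keeping
the sum short \cite{spencer,als,krr,greedybal}. Online allocation over the
semidefinite cone has been studied for concave objectives \cite{esf}. We know of
no earlier competitive analysis for making the sum long. The immediate baseline
is to maximize one random linear form in every block, which gives a factor of
order $n^{-1/2}$.

We determine the optimal order in two regimes. Let $\theta(n,q)$ be the best
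mean-square factor of a one-pass rule for blocks with at most $q$ pieces, as
defined in Section~\ref{sec:problem}. Theorems~\ref{thm:bounded} and
\ref{thm:unbounded} show that, for all $n,q\ge2$,
\[
 \frac{1}{41\sqrt{q(4+\log n)}}\le\theta(n,q)\le\frac{2.01}{\sqrt{\log n}},
 \qquad\qquad \theta(n,\infty)=\Theta(n^{-1/4}).
\]
Thus no one-pass rule has a dimension-free factor. For bounded blocks the
necessary loss is nevertheless only $\sqrt{\log n}$, whereas sketched greedy
selection loses a power of $n$ (Proposition~\ref{prop:greedy}).

The main new tool is a potential that couples an upper bound on the optimum with
the covariance of a Gaussian walk. The coupling is a maximization over a metric
$Q$. It turns out to be concave in $Q$, so a step that works for each metric
separately yields a step that works for all metrics at once. Several ingredients
are borrowed. The matrix softmax is that of matrix multiplicative weights
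\cite{arorakale}, and rank-one updates of an inverse are familiar from barrier
arguments \cite{bss}. Correlated Gaussians were used as an online relaxation of
signs in \cite{chewi}. For large blocks we combine a Gaussian change of measure
with ideas from online winner selection \cite{aafl} and lazy resampling
\cite{gvw}. The hard instances in both regimes use the standard device of
repeatedly halving a set of candidates.

\subsection{Model classes and applications}

\emph{Two-piece blocks.}
Absolute values, binary penalties $\min\{x_i,1-x_i\}$, and complementarity
penalties $\min\{x_i,(Mx)_i\}$ give $q=2$. The last two underlie the QUBO and
complementarity tests of \cite{niu}.

\emph{Positive semidefinite forms.}
Writing $A$ as a Gram matrix turns the maximization of $s^\top As$ over signs
into a two-piece problem. Corollary~\ref{cor:psd} treats the case in which the
variables arrive one by one.

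\emph{Larger blocks.}
Clustering with $q$ centers has one block of $q$ pieces per data point. Sums of
support functions of polytopes have no natural bound on the block size and lead
to $\theta(n,\infty)$.

\subsection{Organization}

Section~\ref{sec:problem} defines one-pass rules and examines the greedy ones.
Section~\ref{sec:algorithm} describes the rule for bounded blocks, and
Section~\ref{sec:analysis} proves that its order in $n$ is optimal.
Section~\ref{sec:large} treats unrestricted blocks.
Sections~\ref{sec:convergence} and \ref{sec:implementation} cover the resulting
DCA and its implementation, and Section~\ref{sec:conclusion} concludes.

\section{Problem class and one-pass rules}\label{sec:problem}

For $\eps\ge0$, the nearly active gradients and the associated residual are
\[
 A_\ell^\eps(x)=\{\nabla\psi_{\ell i}(x):h_\ell(x)-\psi_{\ell i}(x)\le\eps\},
 \qquad
 R^\eps(x)=\max\Bigl\{\norm{v-\nabla g(x)}:v\in\sum_\ell A^\eps_\ell(x)\Bigr\}.
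\]
The directional derivative $F'(x;d)$ is the minimum of $\ip{\nabla g(x)-v}{d}$
over $v\in\sum_\ell A_\ell^0(x)$. It is therefore nonnegative for all $d$ if and
only if $R^0(x)=0$; see \cite[Section~4.4]{niu}.

An \emph{instance} consists of a vector $c\in\R^n$ and nonempty finite sets
$A_1,\dots,A_p\subset\R^n$, called blocks. Put
\[
 K=A_1+\dots+A_p,\qquad R=\max_{v\in K}\norm{v-c},\qquad \Delta=\diam K.
\]
Every instance occurs in \eqref{eq:model} at $x=0$, with linear pieces and
$g(x)=\frac12\norm x^2+\ip cx$.

A \emph{one-pass rule} chooses $a_\ell\in A_\ell$ using only $c$,
$A_1,\dots,A_\ell$, and its own randomness. The instance is fixed before that
randomness is drawn, as it is in a DCA iteration once the iterate is given. The
rule has \emph{factor} $\theta$ on a class of instances if its output
$v=\sum_\ell a_\ell$ satisfies
\begin{equation}\label{eq:factor}
 \E\norm{v-c}^2\ge\theta^2R^2
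\end{equation}
throughout the class. The second moment is used because it governs the expected
decrease in a DCA step. We write $\theta(n,q)$ for the supremum of the factors
attainable when $|A_\ell|\le q$ and $p$ is arbitrary, and $\theta(n,\infty)$
when block sizes are unrestricted. Our rules do not need to know $p$. Our
impossibility results allow knowledge of $p$ and unlimited computation.
Logarithms are natural unless a base is shown.

The vector $c$ can be removed from the problem. Write
$\Var(v)=\E\norm{v-\E v}^2$.

\begin{lemma}\label{lem:variance}
If a random $v\in K$ satisfies $\Delta^2\le C\Var(v)$, then
$R^2\le(1+C)\E\norm{v-c}^2$.
\end{lemma}

\begin{proof}
The mean $\E v$ lies in the convex hull of $K$, so
$R\le\norm{\E v-c}+\sqrt{C\Var(v)}$. Apply the Cauchy--Schwarz inequality and
the identity $\E\norm{v-c}^2=\norm{\E v-c}^2+\Var(v)$.
\end{proof}

\begin{example}[Deterministic rules in the plane]\label{ex:det}
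We use the classical adversary of vector balancing \cite{spencer}. Given a
deterministic rule, take $c=0$ and $A_\ell=\{\pm b_\ell\}$, where
$b_\ell\in\R^2$ is a unit vector orthogonal to $a_1+\dots+a_{\ell-1}$. Then
$\norm v=\sqrt p$. One of the two coordinate vectors $e$ satisfies
$\sum_\ell|\ip{b_\ell}{e}|\ge p/2$, so $R\ge p/2$. Hence no deterministic rule
has a positive factor.
\end{example}

Sketching supplies randomness, but it does not remove the polynomial loss. The
\emph{sketched greedy rule} draws an $m\times n$ matrix $D$ with independent
standard normal entries and chooses $a_\ell$ to maximize
$\norm{D(a_1+\dots+a_\ell-c)}$. This is the fixed-order form of the search in
\cite{niu}. Searches that rescan the remaining blocks before each choice are
outside the present model.

\begin{proposition}[Sketched greedy selection]\label{prop:greedy}
For all $n\ge2$ and $m\ge1$, the factor of the sketched greedy rule on two-piece
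blocks is at most $6n^{-1/8}$.
\end{proposition}

\begin{proof}
Take $c=0$ and $A_\ell=\{\pm b_\ell\}$, and let $D_j$ be the columns of $D$.
Apart from ties, the rule chooses the sign $s_\ell=\sign\ip{z}{Db_\ell}$, where
$z=D(a_1+\dots+a_{\ell-1})$.

Suppose first that $m\le\sqrt n$. Let $p=n-1$, $t=(pm)^{-1/4}$, and
$b_\ell=e_\ell+te_n$. For $\ell\ge2$, the vector $z$ is almost surely nonzero,
and $D_\ell$ is independent of $D_n$ and of the earlier columns and signs.
Given these, the mean of $s_\ell$ has absolute value at most $t\norm{D_n}$.
Splitting $\sum_\ell s_\ell$ into $s_1$, a martingale, and a drift bounds its
$L^2$ norm by $2\sqrt p+pt\sqrt m$. Consequently
\[
 \E\norm v^2=p+t^2\,\E\Bigl(\sum_\ell s_\ell\Bigr)^2\le10p,
 \qquad R^2\ge t^2p^2=p\sqrt{p/m}.
\]
The quotient is at most $10\sqrt{m/p}\le36n^{-1/4}$.

Now suppose that $m>\sqrt n$, and let $\delta=n^{-1/8}$. Present $b_1=e_1$,
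followed by $\lceil8/\delta^2\rceil$ copies of the pair
$\frac\delta8(\delta e_1+e_2)$, $\frac\delta8(\delta e_1-e_2)$. The second
coordinate shows that $R\ge2/\delta$. Put $\gamma_{ij}=\ip{D_i}{D_j}/m$. By
Chebyshev's inequality, the event
\[
 \gamma_{11},\gamma_{22}\in[\tfrac12,\tfrac32],\qquad|\gamma_{12}|\le\delta/4
\]
fails with probability at most $16/m+16/(m\delta^2)\le32\delta^2$. Work on this
event, and assume by symmetry that $s_1=1$. If the partial sum before a pair is
$he_1$ with $h\ge1$, both signs in the pair are positive, because
\[
 \delta\gamma_{11}+\gamma_{12}>0,\qquad
 h(\delta\gamma_{11}-\gamma_{12})+\tfrac\delta8(\delta^2\gamma_{11}-\gamma_{22})
 \ge\tfrac\delta4-\tfrac{3\delta}{16}>0.
\]
By induction, $\norm v=1+\lceil8/\delta^2\rceil\delta^2/4\le4$. Thus
$\E\norm v^2/R^2\le4\delta^2+32\delta^2=36n^{-1/4}$.
\end{proof}

\section{The adaptive-metric rule}\label{sec:algorithm}

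The rule is built on a routine that receives nonzero vectors $b_t$ and answers
each with a random sign $s_t$ and a deterministic weight $\kappa_t>0$. The
weights define the \emph{certificate}
\begin{equation}\label{eq:certificate}
 \Gamma=\lambda_{\max}\Bigl(\sum_t\kappa_tb_tb_t^\top\Bigr)+\sum_t\frac1{\kappa_t}
 =\max_{\norm e=1}\sum_t\Bigl(\kappa_t\ip{b_t}{e}^2+\frac1{\kappa_t}\Bigr).
\end{equation}
Each summand is at least $2|\ip{b_t}{e}|$, so $\Gamma/2$ bounds the norm of
every signed sum. The aim is to keep $\Gamma$ small relative to the sum actually
produced.

\subsection{Potential and sign routine}

The routine stores $S=\sum_t\kappa_tb_tb_t^\top$, a centered Gaussian vector
$u=\sum_t\xi_tb_t$, and the covariance $M$ of $u$. For a scale $\mu>0$ and
symmetric matrices $Y$, $S$, and $M\succeq0$, define
\begin{gather*}
 f(Y)=\frac\mu2\log\tr\exp(2Y/\mu),\\
 \Phi(S,M;Q)=f(S-Q^{-1})-\tr(QM),\qquad
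 \Psi(S,M)=\sup_{Q\succeq I/\mu}\Phi(S,M;Q).
\end{gather*}
On receiving $b$, the routine selects $\kappa>0$ and $y\in\R^n$ with
$\norm y\le1$, and moves to
\begin{equation}\label{eq:update}
 S^+=S+\kappa bb^\top,\qquad
 M^+=M+by^\top M^{1/2}+M^{1/2}yb^\top+bb^\top.
\end{equation}
Projecting $y$ onto the range of $M$ does not change $M^+$, so we take $y$ in
that range. Let $\zeta$ be a fresh standard normal variable, let $\dagger$
denote the pseudoinverse, and set
\begin{equation}\label{eq:xi}
 \xi=\ip{y}{(M^{1/2})^\dagger u}+\sqrt{1-\norm y^2}\,\zeta.
\end{equation}
Then $\xi$ is standard normal and $\E[\xi u]=M^{1/2}y$. Hence $u+\xi b$ is
Gaussian with covariance $M^+$, and in particular $M^+\succeq0$.

Algorithm~\ref{alg:sign} chooses $(\kappa,y)$ by minimizing the potential, and
restarts when the walk outgrows the current scale. Throughout,
$\Lambda=1+\frac12\log n$. Ties are broken deterministically, so only $u$,
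$\xi_t$, and $s_t$ are random.

\begin{algorithm}[ht]
\caption{Adaptive-metric sign routine}\label{alg:sign}
\begin{algorithmic}[1]
\Require nonzero vectors $b_1,b_2,\ldots\in\R^n$, one at a time
\State Set $r=\norm{b_1}$ and $(S,M,u)=(0,0,0)$
\For{$t=1,2,\dots$}
 \State Set $\mu=r/\sqrt\Lambda$ and $b=b_t$
 \State Choose $(\kappa_t,y_t)$ minimizing $\Psi(S^+,M^+)+1/\kappa$
 \State Draw $\xi_t$ by \eqref{eq:xi} and set $s_t=\sign\xi_t$
 \State Replace $(S,M,u)$ by $(S^+,M^+,u+\xi_tb_t)$
 \If{$\tr M\ge r^2$}
  \State Replace $\kappa_t$ by $1/\norm{b_t}$ and $r$ by $2\sqrt{\tr M}$
  \State Reset $(S,M,u)=(0,0,0)$
 \EndIf
 \State Report $(s_t,\kappa_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

For a fixed $Q$, the best $y$ makes $\xi$ a positive multiple of $\ip{u}{Qb}$,
unless this variable vanishes. The resulting sign is the greedy sign at $u$ for
the sketch $D=Q^{1/2}$. The supremum in $\Psi$ lets this sketch adapt to the
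blocks already seen.

\subsection{Blocks with several pieces}\label{sec:blockrule}

Singleton blocks require no decision. For a block $\{a^0,\dots,a^k\}$ with
$k\ge1$, put $d_i=(a^i-a^0)/2$ and initialize loads $X_i=0$ for $i=1,\dots,k$.
Make $2k$ calls to Algorithm~\ref{alg:sign}, whose state is carried over from
block to block. Each call takes an index $i$ of smallest load, submits
$b=d_i/(2k)$, and adds $\kappa/(4k^2)$ to $X_i$, where $\kappa$ is the reported
weight. Finally, select one of the $2k$ calls uniformly and independently. If
its index is $i$, output $a^i$ when its sign is positive and $a^0$ otherwise.
We call this the \emph{adaptive-metric rule}.

\section{Approximation analysis}\label{sec:analysis}

\subsection{Concavity and descent of the potential}

The function $f$ is convex and nondecreasing in the semidefinite order, and
$f\ge\lambda_{\max}$. Using $Q=I/\mu$ for the lower estimate gives
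\begin{equation}\label{eq:psibounds}
 \lambda_{\max}(S)-\mu-\frac{\tr M}{\mu}\le\Phi(S,M;I/\mu)\le\Psi(S,M)\le f(S).
\end{equation}

\begin{lemma}[Concavity in the metric]\label{lem:concave}
The function $Q\mapsto\Phi(S,M;Q)$ is concave on $\{Q\succeq I/\mu\}$.
\end{lemma}

\begin{proof}
The gradient of $f$ at $Y$ is $\rho=e^{2Y/\mu}/\tr e^{2Y/\mu}$. Work in an
eigenbasis of $\rho$, with eigenvalues $\rho_i$. For symmetric $Z$, Duhamel's
formula gives
\[
 D^2f(Y)[Z,Z]
 =\frac2\mu\Bigl(\sum_{i,j}Z_{ij}^2\int_0^1\rho_i^s\rho_j^{1-s}\,ds
   -(\tr\rho Z)^2\Bigr)
 \le\frac2\mu\tr(\rho Z^2),
\]
since $\rho_i^s\rho_j^{1-s}\le s\rho_i+(1-s)\rho_j$. Now let
$Y(t)=S-(Q+tH)^{-1}$ with $H$ symmetric, and put $Z=Q^{-1}HQ^{-1}$. Then
$Y'(0)=Z$ and $Y''(0)=-2ZQZ$. Therefore
\[
 \frac{d^2}{dt^2}f(Y(t))\Big|_{t=0}
 \le\frac2\mu\tr(\rho Z^2)-2\tr(\rho ZQZ)
 =-2\tr\bigl(\rho Z(Q-I/\mu)Z\bigr)\le0.
\]
The remaining term of $\Phi$ is linear in $Q$.
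\end{proof}

\begin{lemma}[One-step descent]\label{lem:step}
For symmetric $S$, $M\succeq0$, and $b\ne0$, the function
$\Psi(S^+,M^+)+1/\kappa$ attains its minimum over $\kappa>0$ and $\norm y\le1$.
Every minimizer satisfies
\begin{equation}\label{eq:step}
 \Psi(S^+,M^+)+\frac1\kappa\le\Psi(S,M).
\end{equation}
\end{lemma}

\begin{proof}
Let $G(\kappa,y;Q)=\Phi(S^+,M^+;Q)+1/\kappa$. This function is continuous. It is
convex in $(\kappa,y)$ because \eqref{eq:update} is affine, and concave in
$Q\succeq I/\mu$ by Lemma~\ref{lem:concave}.

Fix $Q\succeq I/\mu$, and put $\alpha=b^\top Qb$ and
$\beta=\norm{M^{1/2}Qb}$. Choose $y$ in the unit ball with
$\ip{y}{M^{1/2}Qb}=\beta$. For $t>\beta$, set
\[
 \kappa=\frac1{\alpha+t},\qquad
 \widetilde Q=Q+\frac{Qbb^\top Q}{t}\succeq I/\mu.
\]
The Sherman--Morrison formula gives
$\widetilde Q^{-1}=Q^{-1}-\kappa bb^\top$, so
$S^+-Q^{-1}=S-\widetilde Q^{-1}$. Moreover,
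\[
 \tr(QM^+)=\tr(QM)+2\beta+\alpha,\qquad
 \tr(\widetilde QM)=\tr(QM)+\beta^2/t.
\]
Substitution yields the identity
\[
 G(\kappa,y;Q)=\Phi(S,M;\widetilde Q)+\frac{(t-\beta)^2}{t}.
\]
Letting $t\downarrow\beta$ shows that
$\inf_{\kappa,y}G(\kappa,y;Q)\le\Psi(S,M)$ for every $Q\succeq I/\mu$.

Apply Sion's minimax theorem \cite{sion} with $Q$ restricted to the compact
convex set $\{I/\mu\preceq Q\preceq jI/\mu\}$. For each $j\ge1$ it gives a pair
$(\kappa_j,y_j)$ with $G(\kappa_j,y_j;Q)\le\Psi(S,M)+1/j$ throughout that set.
By \eqref{eq:psibounds},
\[
 G(\kappa,y;I/\mu)\ge\kappa\norm b^2+\frac1\kappa+\lambda_{\min}(S)-\mu
 -\frac{(\sqrt{\tr M}+\norm b)^2}{\mu}.
\]
Thus the $\kappa_j$ stay in a compact subset of $(0,\infty)$, and any limit
point of $(\kappa_j,y_j)$ satisfies \eqref{eq:step}. The same estimate shows
that the lower semicontinuous function $\sup_QG$ has compact sublevel sets, so
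its minimum is attained.
\end{proof}

\subsection{The certificate and Gaussian rounding}

Consider a run from $S=M=0$ with fixed $\mu$ and no restart. Sum
\eqref{eq:step}, and use \eqref{eq:psibounds} together with
$f(0)=\frac\mu2\log n$. The certificate of the run satisfies
\begin{equation}\label{eq:fixedscale}
 \Gamma\le\mu\Lambda+\frac{\tr M}{\mu}.
\end{equation}
The restarts remove the need to know the right scale.

\begin{proposition}\label{prop:sign}
After any number of calls, the signs reported by Algorithm~\ref{alg:sign} have
mean zero, and the certificate of the reported weights satisfies
\[
 \Gamma^2\le32\pi(4+\log n)\,\E\Bigl\lVert\sum_ts_tb_t\Bigr\rVert^2.
\]
\end{proposition}

\begin{proof}
The restarts divide the calls into epochs with thresholds $r_1,\dots,r_J$. The
last epoch is unfinished and may be empty. The first call causes a restart, so
$J\ge2$. A finished epoch $j$ ends with $\sqrt{\tr M}=r_{j+1}/2\ge r_j$. In
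particular, $\sum_jr_j\le2r_J$.

Remove the final call from each finished epoch. What remains of epoch $j$ ends
with $\tr M<r_j^2$, so its certificate is at most $2\sqrt\Lambda\,r_j$ by
\eqref{eq:fixedscale}. The removed call adds $\xi b$ to $u$. The triangle
inequality in $L^2$ gives $\norm b\le r_j+r_{j+1}/2\le r_{j+1}$. With its
reported weight, this call alone has certificate $2\norm b\le2r_{j+1}$.
Certificates are subadditive by \eqref{eq:certificate}, so
\begin{equation}\label{eq:gammar}
 \Gamma\le4(1+\sqrt\Lambda)\,r_J.
\end{equation}

Let $U=\sum_t\xi_tb_t$, summed over all epochs. Different epochs are
independent, so $\E\norm U^2\ge r_J^2/4$. We finish with the rounding estimate
of Rietz and Nesterov \cite{rietz,nesterov}. The $\xi_t$ are jointly Gaussian
with unit variances, so $\E[\xi_is_t]=\sqrt{2/\pi}\,\E[\xi_i\xi_t]$. It follows
that $\E\ip{U}{\sum_ts_tb_t}=\sqrt{2/\pi}\,\E\norm U^2$. By the Cauchy--Schwarz
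inequality,
\begin{equation}\label{eq:rounding}
 \E\Bigl\lVert\sum_ts_tb_t\Bigr\rVert^2\ge\frac2\pi\E\norm U^2.
\end{equation}
Combine this with \eqref{eq:gammar} and $(1+\sqrt\Lambda)^2\le4+\log n$.
\end{proof}

\subsection{The optimal factor for bounded blocks}

\begin{theorem}[Bounded blocks]\label{thm:bounded}
For all $n,q\ge2$,
\[
 \frac1{41\sqrt{q(4+\log n)}}\le\theta(n,q)\le\frac{2.01}{\sqrt{\log n}}.
\]
The adaptive-metric rule attains the lower bound. The upper bound holds already
for $c=0$ and fewer than $2n$ blocks of the form $\{\pm b\}$, with $R$ known in
advance.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider a block with $k+1\ge2$ elements, in the notation of
Section~\ref{sec:blockrule}. Its first $k$ calls use distinct indices, so the
smallest final load $X$ is positive. Just before the last call with index $i$,
the load $X_i$ was minimal and hence at most $X$. Exactly $k$ calls are not the
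last for their index, and their weights therefore sum to at most $4k^3X$. By the
Cauchy--Schwarz inequality, their reciprocal weights sum to at least $1/(4kX)$.
For a unit vector $e$, summing over the calls of this block gives
\[
 \sum_t\Bigl(\kappa_t\ip{b_t}{e}^2+\frac1{\kappa_t}\Bigr)
 \ge X\max_i\ip{d_i}{e}^2+\frac1{4kX}
 \ge\frac{\max_i|\ip{d_i}{e}|}{\sqrt k}
 \ge\frac{\max_{i,j}\ip{a^i-a^j}{e}}{4\sqrt k}.
\]
Sum over the blocks and maximize over $e$. The result is
$\Delta\le4\sqrt{q-1}\,\Gamma$.

If a call with index $i$ and sign $s$ is selected, the output for its block is
$(a^0+a^i)/2+sd_i$. The indices of the calls are deterministic. Hence the
conditional mean of $v$ given all signs is a constant plus $\sum_ts_tb_t$, and
$\Var(v)\ge\E\norm{\sum_ts_tb_t}^2$. Proposition~\ref{prop:sign} now gives
\[
 \Delta^2\le512\pi(q-1)(4+\log n)\Var(v).
\]
Since $512\pi<41^2$, Lemma~\ref{lem:variance} proves the lower bound.

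\emph{Upper bound.} Let $T=\lfloor\log_2n\rfloor$, and draw $i^*$ uniformly from
$\{1,\dots,2^T\}$. For $t=0,\dots,T$, let $J_t$ be the dyadic interval of length
$2^{T-t}$ that contains $i^*$. The instance has $T+1$ stages. Stage $t$ presents
the blocks $\{\pm w/|J_t|\}$, where $w$ runs through the rows of a fixed
Hadamard matrix of order $|J_t|$, placed on the coordinates in $J_t$.

By orthogonality, every signed sum within a stage is a unit vector. The signs
$w_{i^*}$ give the sum $e_{i^*}$ in every stage, so $R=T+1$. Let $v_t$ be the
sum chosen by a one-pass rule in stage $t$. Given $J_s$ and the randomness of
the rule, $v_s$ is determined, and for $t\ge s$ each coordinate of $J_s$ lies in
$J_t$ with probability $2^{s-t}$. Since $v_t$ is supported on $J_t$,
\[
 \E\ip{v_s}{v_t}\le\E\norm{v_s|_{J_t}}\le2^{-(t-s)/2}.
\]
Thus $\E\norm v^2\le(3+2\sqrt2)(T+1)$, and the same bound holds for some fixed
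$i^*$. The squared factor is at most $(3+2\sqrt2)/\log_2n<4.04/\log n$.
\end{proof}

\begin{corollary}[Online little Grothendieck problem]\label{cor:psd}
Let $A\succeq0$ be a $p\times p$ matrix with a known rank bound $n\ge2$. Suppose
that $s_t\in\{\pm1\}$ must be chosen after seeing only the leading $t\times t$
submatrix. There is a randomized rule with
\[
 \E[s^\top As]\ge\frac1{8\pi(4+\log n)}\max_{z\in\{\pm1\}^p}z^\top Az.
\]
No rule guarantees the fraction $4.04/\log n$, even for $p<2n$.
\end{corollary}

\begin{proof}
Incremental Cholesky factorization produces vectors $b_t\in\R^n$ with Gram
matrix $A$, where $b_t$ is available at time $t$. Submit the nonzero ones to
Algorithm~\ref{alg:sign}. Every signed sum has norm at most $\Gamma/2$, so
Proposition~\ref{prop:sign} gives the guarantee. The Gram matrices of the
Hadamard instances give the converse.
\end{proof}

\begin{remark}[Known scale]
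Suppose that $c=0$, the blocks are $\{\pm b_t\}$, and $R$ is known. Run the sign
routine with $\mu=R/\Lambda$ and no restarts. Then \eqref{eq:fixedscale} gives
$\tr M\ge R^2/\Lambda$, and \eqref{eq:rounding} gives the factor
$2/\sqrt{\pi(2+\log n)}$. For large $n$, the upper bound exceeds this by a
factor smaller than $1.8$.
\end{remark}

\section{Blocks of unrestricted size}\label{sec:large}

For $u\in\R^n$, let $a_\ell(u)$ maximize $\ip{u}{\cdot}$ over $A_\ell$, with
ties broken by a fixed order. Define
\[
 b_\ell(u)=a_\ell(u)-a_\ell(-u),\qquad B(u)=\sum_\ell b_\ell(u),\qquad
 H(u)=\ip{u}{B(u)}=\max_{w\in K-K}\ip uw.
\]
In this section $\zeta$ is a standard Gaussian vector. If $\E H(\zeta)$ is
large, one random direction already gives a good vertex. If it is small,
directions $u$ with long $B(u)$ cannot be too rare, and reweighting finds them
with few changes of direction.

\subsection{Lazy changes of direction}

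Fix $\delta>0$. For each $u$, cut the blocks into consecutive \emph{runs}. A run
is completed as soon as the sum of its vectors $b_\ell(u)$ has norm at least
$\delta$. Let $k_\ell(u)$ count the runs completed within the first $\ell$
blocks.

\begin{lemma}[Lazy rule]\label{lem:lazy}
There is a one-pass rule, depending on $\delta$, with
$\Var(v)\ge\frac{\delta^2}{4}\log\E\,2^{k_p(\zeta)}$.
\end{lemma}

\begin{proof}
Let $Z_\ell=\E\,2^{k_\ell(\zeta)}$, and let $\nu_\ell$ have density
$2^{k_\ell}/Z_\ell$ with respect to the standard Gaussian measure. Let $C_\ell$
be the set of directions that complete a run at block $\ell$, and put
$\lambda_\ell=\nu_{\ell-1}(C_\ell)$. These objects depend only on
$A_1,\dots,A_\ell$, and
\[
 Z_\ell=(1+\lambda_\ell)Z_{\ell-1},\qquad
 \nu_\ell=\frac{\nu_{\ell-1}+\lambda_\ell\,\nu_{\ell-1}(\,\cdot\mid C_\ell)}
 {1+\lambda_\ell}.
\]
Draw $U_0\sim\nu_0$. After block $\ell$, with probability
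$\lambda_\ell/(1+\lambda_\ell)$ and independently of the past, draw $U_\ell$
from $\nu_{\ell-1}(\,\cdot\mid C_\ell)$. Otherwise keep $U_\ell=U_{\ell-1}$. By
induction, $U_\ell\sim\nu_\ell$.

End a \emph{phase} after block $\ell$ if the direction is redrawn or if
$U_{\ell-1}\in C_\ell$. Give each phase an independent uniform sign $s$, and
output $a_\ell(sU_{\ell-1})$ for its blocks. The direction is constant within a
phase, and every phase begins at the start of a run of that direction. Hence,
when $U_{\ell-1}\in C_\ell$, the phase ending at $\ell$ is exactly one completed
run.

Condition on the directions and the phases. Each phase then contributes a
constant plus $\frac s2\sum_\ell b_\ell(U_{\ell-1})$ to $v$, where the sum is
over its blocks. The contributions are independent, and that of a completed run
has variance at least $\delta^2/4$. Therefore
\[
 \Var(v)\ge\frac{\delta^2}{4}\sum_\ell\Pr(U_{\ell-1}\in C_\ell)
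 =\frac{\delta^2}{4}\sum_\ell\lambda_\ell\ge\frac{\delta^2}{4}\log Z_p.\qedhere
\]
\end{proof}

\begin{lemma}[A fixed target]\label{lem:target}
For every $r>0$ there is a one-pass rule that always satisfies
$\Var(v)\ge\frac1{12}\max_\ell(\diam A_\ell)^2$, and that satisfies
$\Var(v)\ge r^2/(19200\sqrt n)$ whenever $\Delta\ge r$.
\end{lemma}

\begin{proof}
Set $\delta=r/(40\sqrt n)$, and use each of the following rules with probability
$1/3$.
\begin{enumerate}
\item Draw one $\zeta$ and output $a_\ell(\zeta)$ in every block.
\item In each block, output one of two farthest points by an independent fair
coin.
\item Use the rule of Lemma~\ref{lem:lazy}.
\end{enumerate}
The variance of the mixture is at least a third of the variance of any one rule.
The second rule has variance $\frac14\sum_\ell(\diam A_\ell)^2$, which proves
the first claim. Suppose now that $\Delta\ge r$. We show that one of the rules
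has variance at least $r^2/(6400\sqrt n)$.

Let $\omega=\E H(\zeta)$. By the Cauchy--Schwarz inequality,
$\omega^2\le n\,\E\norm{B(\zeta)}^2$. The vector $B(\zeta)$ is the difference of
two vectors distributed as the output of the first rule. That rule therefore has
variance at least $\omega^2/(4n)$, which suffices if $\omega\ge n^{1/4}r$.

Next, let $W$ be the sum of those block diameters that exceed $\delta$. If
$W\ge r/4$, the second rule has variance at least
$\delta r/16=r^2/(640\sqrt n)$.

It remains to treat $\omega<n^{1/4}r$ and $W<r/4$. The sum over a completed run
has norm at most $\delta$ plus the diameter of its last block. The sum over the
unfinished run has norm less than $\delta$. Thus
\begin{equation}\label{eq:runs}
 \norm{B(u)}\le(2k_p(u)+1)\delta+r/4\qquad\text{for every }u.
\end{equation}
Choose $w\in K-K$ with $\norm w=\Delta$. Put $e=w/\Delta$, $\beta=2n^{1/4}$, and
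$u=\zeta+\beta e$. Since $B(u)\in K-K$,
\[
 \ip\zeta w+\beta\Delta\le H(u)=\ip{\zeta}{B(u)}+\beta\ip{e}{B(u)}
 \le H(\zeta)+\beta\norm{B(u)}.
\]
Taking expectations gives $\E\norm{B(u)}\ge\Delta-\omega/\beta\ge r/2$. By
\eqref{eq:runs}, $\E k_p(u)\ge5\sqrt n-\frac12\ge\frac92\sqrt n$. The Gaussian
shift formula and Jensen's inequality now yield
\[
 \log\E\,2^{k_p(\zeta)}
 =\log\E\Bigl[2^{k_p(u)}\exp\bigl(-\beta\ip\zeta e-\beta^2/2\bigr)\Bigr]
 \ge\bigl(\tfrac92\log2-2\bigr)\sqrt n\ge\sqrt n.
\]
The third rule therefore has variance at least
$\delta^2\sqrt n/4=r^2/(6400\sqrt n)$.
\end{proof}

\subsection{The optimal factor}

\begin{theorem}[Unrestricted blocks]\label{thm:unbounded}
For every $n\ge2$,
\[
 \frac{n^{-1/4}}{1200}\le\theta(n,\infty)\le21\,n^{-1/4}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Ignore singleton blocks, and divide the others into epochs.
Let $r_1$ be the diameter of the first block. Epoch $j$ uses an independent copy
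of the rule of Lemma~\ref{lem:target} with target $r_j$. It ends as soon as the
sum of its blocks has diameter $\Delta_j\ge r_j$, and then $r_{j+1}=2\Delta_j$.
The epochs are deterministic, so their variances add.

Let $J$ be the last finished epoch. Diameters are subadditive and
$\Delta_{j+1}\ge2\Delta_j$ for $j<J$. Hence
$\Delta\le\sum_{j\le J}\Delta_j+r_{J+1}\le4\Delta_J$. If $\Delta_J\le2r_J$,
epoch $J$ has variance at least $\Delta_J^2/(76800\sqrt n)$. Otherwise its last
block has diameter greater than $\Delta_J-r_J>\Delta_J/2$, and its variance is
at least $\Delta_J^2/48$. In both cases
$\Delta^2\le16\cdot76800\sqrt n\,\Var(v)$, and Lemma~\ref{lem:variance} applies.

\emph{Upper bound.} Factors never exceed one, so we may assume $n\ge16$. Let
$T=\lfloor\sqrt n/2\rfloor-1$, and draw independent vectors
$z_1,\dots,z_{2^T}\sim N(0,I/n)$. An $n\times k$ standard Gaussian matrix has
operator norm greater than $\sqrt n+\sqrt k+t$ with probability at most
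$e^{-t^2/2}$ \cite[Theorem~II.13]{ds}. The chi-square Chernoff bound gives
$\Pr(\norm{z_i}<1/2)\le(e^{3/4}/4)^{n/2}\le e^{-n/4}$. Moreover,
\[
 2^{T(T+1)}e^{-n/2}+2^Te^{-n/4}\le2^{n/4}e^{-n/2}+2^{n/8}e^{-n/4}<1.
\]
We can therefore fix distinct vectors $z_i$ of norm at least $1/2$ such that
any $T+1$ of them form a matrix of operator norm at most $3$.

Draw $i^*$ and $J_0\supset\dots\supset J_T$ as in the proof of
Theorem~\ref{thm:bounded}. Take $c=0$, and present the blocks
$\{z_i:i\in J_t\}$ for $t=0,\dots,T$. All contain $z_{i^*}$, so $R\ge(T+1)/2$.
Suppose that a one-pass rule chooses $z_{i_0},\dots,z_{i_T}$. For $s\le t$,
$\Pr(i_s=i_t)\le\Pr(i_s\in J_t)=2^{s-t}$. Applying the operator norm bound to
the vector of multiplicities gives
\[
 \E\norm v^2\le9\sum_{s,t}\Pr(i_s=i_t)\le27(T+1).
\]
The same bound holds for some fixed $i^*$. The squared factor is thus at most
$108/(T+1)\le432/\sqrt n$.
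\end{proof}

\section{Convergence analysis}\label{sec:convergence}

The approximate safeguard of \cite{niu} is required to hold whenever it is
triggered. We check that the mean-square condition \eqref{eq:factor} is enough
once the DCA step is followed by an acceptance test. The argument follows the
usual descent analysis for nearly active pieces \cite{pang,niu}.

\begin{assumption}\label{ass:basic}
The functions $g$ and $\psi_{\ell i}$ are convex and continuously
differentiable, $\nabla g$ is $L_g$-Lipschitz, and $F\ge F_{\inf}>-\infty$.
Either $\sigma>0$, or $\sigma=0$ and $g$ is strongly convex. Put
$L=L_g+\sigma$.
\end{assumption}

At iteration $k$, run a one-pass rule of factor $\theta$, with fresh randomness,
on $c=\nabla g(x^k)$ and the blocks $A_\ell^{\eps_k}(x^k)$. From its output
$v^k$, compute
\[
 \hat x^k=\argmin_x\Bigl\{g(x)-\ip{v^k}{x-x^k}+\frac\sigma2\norm{x-x^k}^2\Bigr\}.
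\]
Set $x^{k+1}=\hat x^k$ if $F(\hat x^k)\le F(x^k)$, and $x^{k+1}=x^k$ otherwise.

\begin{theorem}[Directional stationarity]\label{thm:dca}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item Fix $\tau>0$ and take $\eps_k=\eps=\theta^2\tau^2/(4Lp)$. The expected
number of indices $k$ with $R^\eps(x^k)>\tau$ is at most
$4L(F(x^0)-F_{\inf})/(\theta^2\tau^2)$.
\item Let the $\eps_k$ be drawn independently, with
$\Pr(\eps_k=2^{-j})=2^{-j}$ for $j\ge1$. Then almost surely every accumulation
point of $\{x^k\}$ is directionally stationary.
\end{enumerate}
One may take $\theta^{-2}=O(\min\{q\log n,\sqrt n\})$, where
$q=\max_\ell|\mathcal I_\ell|$ and $n\ge2$.
\end{theorem}

\begin{proof}
Convexity of the selected pieces gives
$\sum_\ell h_\ell(x)\ge\sum_\ell h_\ell(x^k)-p\eps_k+\ip{v^k}{x-x^k}$. Compare
the subproblem value at $\hat x^k$ with its value at
$x^k+(v^k-\nabla g(x^k))/L$. This yields
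\[
 F(\hat x^k)\le F(x^k)+p\eps_k-\frac{\norm{v^k-\nabla g(x^k)}^2}{2L}.
\]
The accepted decrease is also nonnegative. Take expectations given the past and
$\eps_k$, use \eqref{eq:factor}, and sum over $k$ to obtain
\begin{equation}\label{eq:sum}
 \E\sum_{k\ge0}\Bigl(\frac{\theta^2R^{\eps_k}(x^k)^2}{2L}-p\eps_k\Bigr)_+
 \le F(x^0)-F_{\inf}.
\end{equation}
In the first case, each index with $R^\eps(x^k)>\tau$ contributes at least
$\theta^2\tau^2/(4L)$, which proves the claim.

In the second case, $\eps_k$ is independent of $x^k$. For every fixed
$\eps=2^{-j}$, the sum in \eqref{eq:sum} with $\eps_k$ replaced by $\eps$
therefore has finite expectation. Almost surely,
$\limsup_kR^\eps(x^k)^2\le2Lp\eps/\theta^2$ for all these $\eps$. Every piece
active at an accumulation point $\bar x$ is $\eps$-active near $\bar x$. By
continuity of the gradients, $R^0(\bar x)^2\le2Lp\eps/\theta^2$. Let
$j\to\infty$. The final assertion follows from Theorems~\ref{thm:bounded} and
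\ref{thm:unbounded}.
\end{proof}

\section{Implementation}\label{sec:implementation}

Between calls, Algorithm~\ref{alg:sign} stores $O(n^2)$ numbers, regardless of
the number of blocks. A block with $q$ pieces requires $2(q-1)$ calls. Each call
solves a convex program in $n+1$ variables, whose objective is evaluated by a
concave maximization over $Q$.

Exact solutions are unnecessary. If the errors in \eqref{eq:step} sum to at most
$\mu$ within an epoch, then \eqref{eq:fixedscale} holds with $\Lambda+1$ in
place of $\Lambda$, and only the constants change. Both programs can also be
confined to explicit bounded sets. For $0<\eta\le\mu$, truncating the
eigenvalues of $Q$ at $1/\eta$ lowers $\Phi$ by at most $\eta$. The modified
bound \eqref{eq:fixedscale} gives
$\kappa\norm b^2+1/\kappa\le\mu(\Lambda+1)+(\sqrt{\tr M}+\norm b)^2/\mu$.
Standard cutting-plane methods therefore apply. A call is still much more
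expensive than a greedy comparison, and we make no claim about practical speed.

The rule of Section~\ref{sec:large} computes diameters of Minkowski sums and
samples from reweighted Gaussian measures. We do not claim that it can be
implemented in polynomial time.

\section{Conclusions}\label{sec:conclusion}

Committing to one block at a time costs a factor of order $\sqrt{\log n}$ in the
aggregate residual when blocks have bounded size, and of order $n^{1/4}$ when
they do not. These losses come from missing information, since they persist with
unlimited computation. For bounded blocks, greedy selection in a Gaussian sketch
drawn in advance falls polynomially short of the optimal order, while a Gaussian
walk with an adaptive metric attains it.

The bounds leave open the dependence of $\theta(n,q)$ on $q$ between the two
regimes, and the sharp constant for $q=2$. It is also open whether the optimal
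order for bounded blocks can be reached with nearly linear memory and work per
block.

\end{document}
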